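\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\Di}{\mathbb D}
\newcommand{\cD}{\overline{\mathbb D}}
\newcommand{\pD}{\partial\mathbb D}
\newcommand{\hf}{\mathcal H_\infty}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\T}{\mathbf T}
\newcommand{\K}{\mathbf K}
\newcommand{\G}{\mathbf G}
\newcommand{\Q}{\mathbf Q}
\newcommand{\bC}{\mathbf C}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\LFT}{LFT}
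\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Cay}{Cay}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\bf Free parametrization of all suboptimal $\hf$ controllers\\ for general discrete--time systems with zeros on the unit circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We parametrize all suboptimal $\hf$ controllers of a discrete--time plant with complex coefficients, proper or not, without the usual regularity assumptions. We require only that the plant be stabilizable and detectable, that the controller affect the closed loop, and that the problem be solvable. The controllers are then exactly the values of one fixed linear fractional transformation on a block diagonal parameter, whose blocks are arbitrary stable strict contractions. The least possible number of blocks is $\nu+1$. Here $\nu$ is the maximum, over the unit circle, of the sum of the highest zero orders of the two off--diagonal channels. In particular, a single free parameter suffices if and only if the two system pencils have constant rank on the circle.
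\end{abstract}

\section{INTRODUCTION}

The state--space solution \cite{dgkf} of the $\hf$ control problem does more than produce a controller. It produces all of them, in the form $\K=\LFT(\bC,\Q)$, where the generator $\bC$ is fixed and $\Q$ is any stable strict contraction. The parameter is \emph{free}: it can be tuned to other objectives, while stability and the norm bound hold automatically. The same description follows from $J$--spectral factorization \cite{ggld} and from chain scattering \cite{kimura}.

Tudor, Oar\u a and Sab\u au \cite[Theorem 8]{tos} obtained such a formula for discrete--time plants which may be improper or polynomial. They assume that two descriptor Riccati equations have semidefinite stabilizing solutions, and that two system pencils have full rank everywhere on the unit circle. For later work on discrete--time descriptor plants see \cite{to,poppe}.

When the rank assumptions fail, the problem is called singular. The existence of a controller is well understood in this case, through Riccati inequalities \cite{scherer} and linear matrix inequalities \cite{ga,is}. Descriptor plants with boundary zeros are treated in \cite{stef}. The known descriptions of \emph{all} controllers, however, use constrained parameters. In \cite{hsk}, and in \cite{xam} for the four--block problem, the contraction must satisfy interpolation conditions at the boundary zeros. In \cite{ga,is} the parameters include the solutions of coupled matrix inequalities. Perturbing the plant to a regular one gives a free parameter, but each perturbation captures only some of the controllers. In interpolation theory, free parameters are available when the prescribed boundary values are unimodular \cite{bk}, whereas the values that arise here are strictly contractive.

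We show that a fixed generator with free parameters exists in the singular case too, if $\Q$ is replaced by $\diag(\Q_1,\dots,\Q_N)$ with independent blocks. We also find the least possible $N$, over all rational generators and all block sizes. The result holds for any number of unit circle zeros, of any orders and directions, and for channels of deficient normal rank. To our knowledge, both the construction and the lower bound are new even for proper plants.

Sections II and III fix the notation and the problem. Section IV states the result, Section V works it out for a polynomial plant, and Section VI concludes. The proofs are in the Appendix.

\section{PRELIMINARIES}

We write $\Di$, $\cD$ and $\pD$ for the open unit disk, its closure and the unit circle. As in \cite{tos}, a transfer function matrix (TFM) is a rational matrix with complex coefficients. The set of TFMs without poles in $|z|\ge1$ or at $\infty$ is denoted by $\cA$, and $\cB:=\{F\in\cA:\|F\|_\infty<1\}$. Sizes are determined by the context. A \emph{unit} is a square element of $\cA$ whose inverse lies in $\cA$. We put $\re X=(X+X^*)/2$ and $L\cA R=\{LVR:V\in\cA\}$.

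Fix $\alpha\in\pD$, $\beta=\bar\alpha$ and $z_0=\alpha/\beta$. We use the centered realizations of \cite{tos},
\[
\left[\begin{array}{c|c}A-zE&B\\\hline C&D\end{array}\right]_{z_0}:=D+C(zE-A)^{-1}B(\alpha-\beta z),\qquad \det(\alpha E-\beta A)\ne0 .
\]
In the variable $\sigma=(z+z_0)/(z-z_0)$ this TFM equals $D+C(\sigma I-A_c)^{-1}B_c$, where
\begin{equation}\label{ct}
A_c=-(\alpha E-\beta A)^{-1}(\alpha E+\beta A),\qquad B_c=-2(\alpha E-\beta A)^{-1}B .
\end{equation}
The substitution maps $\Di$ onto the open left half plane. It preserves stability, stabilizability and detectability, so the standard continuous--time theory is available.

We write $\LFT(\bC,\Q)=\bC_{11}+\bC_{12}\Q(I-\bC_{22}\Q)^{-1}\bC_{21}$, and call it well defined if $\det(I-\bC_{22}\Q)\not\equiv0$.

\begin{df}
Let $N\ge1$. A set $\mathcal F$ of TFMs is an \emph{$N$--block family} if there are a TFM $\bC$ and fixed, possibly rectangular, block sizes such that
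\[
\mathcal F=\big\{\LFT\big(\bC,\diag(\Q_1,\dots,\Q_N)\big):\ \Q_1,\dots,\Q_N\in\cB\big\},
\]
all these transformations being well defined.
\end{df}

Three elementary facts will be used.
\begin{itemize}
\item[(F1)] If $\LFT(\mathbf M,\cdot)$ is well defined on an $N$--block family, its image is an $N$--block family. The new generator is the Redheffer product of $\mathbf M$ and $\bC$, which exists because $\bC_{11}$ belongs to the family.
\item[(F2)] If $\Psi\in\cA$, $\|\Psi\|_\infty\le1$ and $\|\Psi_{11}\|_\infty<1$, then $\LFT(\Psi,\cB)\subset\cB$. Indeed, if the closed loop preserves the norm of a vector at some frequency, the parameter receives no signal, so $\Psi_{11}$ preserves that norm.
\item[(F3)] Let $J=\diag(I,-I)$, and call the range of $\left[\begin{smallmatrix}U\\I\end{smallmatrix}\right]$ the graph of $U$. The constant matrices $M$ with $M^*JM=J$ act transitively on the graphs of strict contractions. Each of them induces a bijection of $\cB$.
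\end{itemize}

We also need the solution of the regular model matching problem.

\begin{prop}[\cite{ggld,kimura}]\label{reg}
Let $T_1,T_2,T_3\in\cA$. Suppose that $T_2$ has full column rank and $T_3$ has full row rank at every point of $\pD$. If the set $\{Y\in\cA:\|T_1+T_2YT_3\|_\infty<1\}$ is nonempty, then there is a unit $\Theta$ such that this set equals
\[
\{(\Theta_{11}U+\Theta_{12})(\Theta_{21}U+\Theta_{22})^{-1}:\ U\in\cB\},
\]
where $U$ has the size of $Y$.
\end{prop}

\section{PROBLEM FORMULATION}

Consider the plant, with $m_2$ control inputs and $p_2$ measured outputs,
\begin{equation}\label{plant}
\T=\mat{\T_{11}&\T_{12}\\\T_{21}&\T_{22}}=
\left[\begin{array}{c|cc}A-zE&B_1&B_2\\\hline C_1&D_{11}&D_{12}\\C_2&D_{21}&0\end{array}\right]_{z_0}.
\end{equation}
The condition $D_{22}=0$ is the usual loop shifting normalization. Let $\cK$ be the set of internally stabilizing controllers $\K$ for which $\G=\LFT(\T,\K)$ satisfies $\|\G\|_\infty<1$. Our hypotheses are the following.
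\begin{itemize}
\item[\bf(H$_0$)] Neither $\T_{12}$ nor $\T_{21}$ is identically zero.
\item[\bf(H$_1$)] $(A-zE,B_2)$ is stabilizable and $(C_2,A-zE)$ is detectable.
\end{itemize}
The first only excludes plants for which $\G$ does not depend on $\K$. The second is necessary for $\cK\ne\emptyset$.

The system pencils of the off--diagonal channels are
\[
\mathcal S_{12}(z)=\mat{A-zE&B_2(\alpha-\beta z)\\C_1&D_{12}},\qquad
\mathcal S_{21}(z)=\mat{A-zE&B_1(\alpha-\beta z)\\C_2&D_{21}} .
\]
For $t\in\pD$, let $a(t)$ be the largest multiplicity of $t$ as a root of a nonzero invariant polynomial of $\mathcal S_{12}$. Define $b(t)$ in the same way from $\mathcal S_{21}$, and put
\begin{equation}\label{nu}
\nu:=\max_{t\in\pD}\big(a(t)+b(t)\big).
\end{equation}

\begin{rem}
We have $\nu=0$ exactly when both pencils have constant rank on $\pD$. Hypotheses (H$_2$) and (H$_3$) of \cite{tos} ask for more, namely full column rank of $\mathcal S_{12}$ and full row rank of $\mathcal S_{21}$ on $\pD$. We assume neither.
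\end{rem}

\section{MAIN RESULT}

\begin{thm}\label{main}
Let the plant \eqref{plant} satisfy {\bf(H$_0$)} and {\bf(H$_1$)}, and suppose that $\cK\neq\emptyset$.
\begin{itemize}
\item[(i)] There is a TFM $\bC$ such that the members of $\cK$ are exactly the controllers
\[
\K=\LFT\big(\bC,\diag(\Q_1,\dots,\Q_{\nu+1})\big),
\]
where $\Q_1,\dots,\Q_{\nu+1}$ are arbitrary elements of $\cB$ of suitable fixed sizes.
\item[(ii)] If $N\le\nu$, then $\cK$ is not an $N$--block family, whatever the generator and the block sizes.
\end{itemize}
\end{thm}

The case $N=1$ shows how far the classical form of the answer extends.

\begin{cor}
Under the hypotheses of Theorem \ref{main}, there is a TFM $\bC$ with $\cK=\{\LFT(\bC,\Q):\Q\in\cB\}$, for some size of $\Q$, if and only if $\mathcal S_{12}$ and $\mathcal S_{21}$ have constant rank on $\pD$.
\end{cor}

\begin{rem}
The Riccati conditions of \cite{tos} imply $\cK\ne\emptyset$. In general, nonemptiness is decided by the known test of \cite{ga,is}, applied to the realization \eqref{ct}. That test also gives one controller, from which our construction starts. Unlike \cite{tos}, we do not claim a closed formula for $\bC$, nor that it has the order of the plant. Different parameters may give the same controller. The formula in (i) is an identity of TFMs, so $\K$ should be implemented through a minimal realization.
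\end{rem}

\begin{rem}
By \eqref{ct}, the theorem holds also for proper continuous--time plants with complex coefficients. The maximum in \eqref{nu} is then taken over the imaginary axis and $\infty$.
\end{rem}

\section{A NUMERICAL EXAMPLE}

Take $\alpha=1$, $A=B_2=C_2=D_{21}=1$, $C_1=1/2$, and let the other data be zero. Then
\[
\T(z)=\mat{0&(z-1)/2\\1&z-1},\qquad \det\mathcal S_{12}=(z-1)/2,\qquad \det\mathcal S_{21}=1 .
\]
Hence $\nu=1$. By Theorem \ref{main}, no single parameter generates $\cK$, but two do.

Since $(1-(z-1)\K)^{-1}=1+2\G$, the admissible closed loops are the $\G\in\cB$ with $\G(\infty)=-1/2$ and $\G(1)=0$. A Schur step and a disk automorphism give $\G=(2U-z)/(2z-U)$ and $U=(2W+1)/(W+2)$, where $W\in\cB$ is constrained by $W(1)=0$. To remove the constraint, take
\[
\Q_1=\mat{q_1&q_2}\in\cB,\qquad \Q_2=\mat{q_3\\q_4}\in\cB,\qquad h=2z-(z+1)(q_2+q_4)+2q_2q_4,
\]
and set
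\begin{equation}\label{ex}
W=\frac{(z-1)q_1q_3}{h},\qquad\text{that is,}\qquad
\K=\frac23\cdot\frac{(4-z)q_1q_3-2h}{h+2(z-1)q_1q_3}.
\end{equation}
This $W$ results from joining $\Q_1$ to $\Q_2$ through the inner matrix $\frac1{2z}\left[\begin{smallmatrix}z+1&z-1\\z-1&z+1\end{smallmatrix}\right]$. Thus $W\in\cB$ by (F2). Also $W(1)=0$, because $h(1)=2(1-q_2(1))(1-q_4(1))\ne0$.

Conversely, let $W\in\cB$ vanish at $1$. The function $W_x=2(z-x)W/((1+x)(z-1))$ tends to $W$ in norm as $x\uparrow1$. Fix $x$ and $\rho$ with $\|W_x\|_\infty<\rho<1$. Then $W$ is obtained from $q_2=q_4=x$, $q_1=\rho\sqrt{1-x^2}$ and $q_3=\sqrt{1-x^2}\,W_x/\rho$. So \eqref{ex} gives exactly $\cK$.

The zero parameter yields $\K=-4/3$, with $\|\G\|_\infty=0.8$. The choice $q_1=q_3=0.5$, $q_2=q_4=0.8$ yields $\K=(164-105z)/(135z-123)$, with closed--loop poles near $0.509$ and $0.767$.

\section{CONCLUSIONS}

Under {\bf(H$_0$)} and {\bf(H$_1$)}, every solvable suboptimal $\hf$ problem with complex coefficients has a free linear fractional parametrization. Zeros on the unit circle raise the number of independent blocks that it needs from one to exactly $\nu+1$. We have not addressed the least order of the generator, the least block sizes, or the version with real parameters.

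\section*{APPENDIX}

We prove part (i) through three problems of increasing generality: a graded problem, a diagonal problem, and a boundary interpolation problem. The control problem is then reduced to the last one. The lossless links and transformers used below are standard elements of network synthesis \cite{av}. The averaging in Lemma \ref{cut} is Bishop's device for peak functions, see \cite{gamelin}.

From now on TFMs are regarded as functions of $\la=1/z$, and points of $\pD$ are renamed accordingly. Thus $\cA$ consists of the TFMs without poles in $\cD$. Until the proof of Theorem \ref{main}, fix an integer $\nu\ge1$ and a finite nonempty set $\cT\subset\pD$. Put
\[
\pi=\prod_{t\in\cT}(\la-t),\qquad \ell_t=\frac{t+\la}{t-\la},\qquad \ell=\sum_{t\in\cT}\ell_t,\qquad \tau_\ep=\frac1{1+\ep\ell}\quad(\ep>0).
\]
The real part of $\ell_t$ is positive on $\Di$ and zero on $\pD\setminus\{t\}$. Hence $\tau_\ep\in\pi\cA$ and $\|\tau_\ep\|_\infty\le1$. As $\ep\to0$, we have $\tau_\ep\to1$ uniformly outside each neighborhood of $\cT$. Moreover,
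\begin{equation}\label{div}
F\in\pi^k\cA\quad\Longrightarrow\quad \tau_\ep^{-k}F\in\cA\ \text{ and }\ \|\tau_\ep^{-k}F-F\|_\infty\to0 .
\end{equation}

\begin{lem}\label{cut}
(i) For each $\eta>0$ there is a scalar $\psi\in\pi^\nu\cA$ such that $\dist(\psi,[0,1])<\eta$ on $\cD$, and $|\psi-1|<\eta$ at the points of $\cD$ with $\dist(\la,\cT)\ge\eta$.

(ii) For $t\in\cT$, let $F_t$ be a TFM which is analytic at $t$, with $\re F_t(t)>0$. Then there is $F\in\cA$ with $\re F>0$ on $\cD$ and $F-F_t=O((\la-t)^\nu)$ for each $t$.
\end{lem}

\begin{proof}
(i) Let $O_0=\{\dist(\la,\cT)<\eta\}$ and $n>2/\eta$. Choose successively numbers $\ep_i$ and neighborhoods $O_i\subset O_{i-1}$ of $\cT$, for $1\le i\le n$, so that $|\tau_{\ep_i}^\nu-1|<\eta/2$ outside $O_{i-1}$ and $|\tau_{\ep_i}^\nu|<\eta/2$ on $O_i$. At any point, at most one of these $n$ functions is not within $\eta/2$ of $\{0,1\}$. Let $\psi$ be their average.

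(ii) Let $F_0$ be a matrix polynomial with the required Taylor coefficients. Take $F=(1-\psi)F_0+\psi I$ with $\eta$ small.
\end{proof}

We call $\psi$ an \emph{$\eta$--cutoff}. For small $\eta$ we associate with it the functions
\begin{equation}\label{cs}
c_0=\frac{2\psi}{1+\psi^2}\in\pi^\nu\cA,\qquad c_1=\frac{1-\psi^2}{1+\psi^2}\in\cA,\qquad c_0^2+c_1^2=1 .
\end{equation}
At each point of $\cD$, the pair $(c_0,c_1)$ is within $O(\eta)$ of a nonnegative unit vector. Also $c_1=O(\eta)$ where $\dist(\la,\cT)\ge\eta$.

\subsection*{A. The graded problem}

\begin{prop}\label{ladder}
Give each row $i$ a level $k_i$ and each column $j$ a level $l_j$, all in $\{0,\dots,\nu\}$. Then
\[
\mathcal L=\{\Omega\in\cB:\ \Omega_{ij}\in\pi^{|k_i-l_j|}\cA\ \text{ for all }i,j\}
\]
is a $(\nu+1)$--block family.
\end{prop}

\begin{proof}
\emph{The generator.} Let $n$ bound the numbers of rows and columns. Number the blocks $0,\dots,\nu$. External input $j$ enters block $l_j$, and external output $i$ leaves block $k_i$. Join each pair of consecutive blocks by $n^2+2n$ scalar links. A link receives one output of each of its two blocks, and returns one input to each, through
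\[
\mat{1-\tau_\ep&\tau_\ep\\\tau_\ep&1-\tau_\ep}.
\]
This matrix is inner. It has constant orthogonal eigenvectors, with eigenvalues $1$ and $(\ep\ell-1)/(\ep\ell+1)$. Let $\mathcal L_\ep$ be the resulting $(\nu+1)$--block family. By (F2), $\mathcal L_\ep\subset\cB$.

Consider block matrices whose $(k,l)$ block lies in $\pi^{|k-l|}\cA$. This property is preserved by sums and products. By the Cayley--Hamilton theorem, it is also preserved by inversion of units. The parameter and the interconnection matrix both have it. Hence $\mathcal L_\ep\subset\mathcal L$.

\emph{The family does not depend on $\ep$.} At each end of each link, let $w$ be the signal leaving the block and $w'$ the signal entering it. For a fixed $x\in(-1,1)$, replace every such pair $(w,w')$ by $(w-xw',\,w'-xw)/\sqrt{1-x^2}$. This preserves $|w|^2-|w'|^2$, so by (F3) it acts bijectively on the possible values of each block. In the links it replaces $\ep$ by $\ep(1-x)/(1+x)$. The external signals do not change. It therefore suffices to realize a given $\Omega\in\mathcal L$ with some $\ep$.

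\emph{Realization of $\Omega$.} Let $\Omega_d$ retain the entries of $\Omega$ with $k_i=l_j$ and have zeros elsewhere. It is a direct sum of submatrices of $\Omega$, one for each level, and $\Omega-\Omega_d$ vanishes on $\cT$. Choose $\rho,\kappa>0$ with $\|\Omega\|_\infty<\rho^2$ and $\rho^2+n\kappa^2<1$. By \eqref{cs},
\begin{equation}\label{three}
\Omega=(\rho c_0)^2\,\frac{\Omega}{\rho^2}+(\rho c_1)^2\,\frac{\Omega_d}{\rho^2}+\kappa^2\,\Omega',\qquad \Omega'=\frac{c_1^2(\Omega-\Omega_d)}{\kappa^2}.
\end{equation}
Fix $\eta$ so small that $\|\Omega'\|_\infty<1$, and that the vector $g=(\rho c_0,\rho c_1,\kappa,\dots,\kappa)$, with $n$ entries $\kappa$, lies in $\cB$.

Place $\Omega/\rho^2$ in block $0$, the level $k$ part of $\Omega_d/\rho^2$ in block $k$, and each scalar $\Omega'_{ij}$ separately in block $l_j$. Call these pieces cores. In block $l_j$, split input $j$ with the gains $g$, and send the copies to the corresponding cores. Send the outputs of the cores that belong to row $i$ to block $k_i$, and add them there with the gains $g$.

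Every travelling signal uses links of its own, in one direction only. The receiving block sends zero into the link, and the sending block discards what returns. After each crossing, multiply the signal by a constant $\rho'\in(0,1)$. Each block is now a loop--free interconnection of strict contractions, in which every signal is used at most once. So each block lies in $\cB$.

The network would realize \eqref{three} if crossings had gain $1$. Their gain is $\rho'\tau_\ep$, which we compensate as follows:
\begin{itemize}
\item multiply the gain $\rho c_0$ at input $j$ by $(\rho'\tau_\ep)^{-l_j}$;
\item multiply the gain $\rho c_0$ at output $i$ by $(\rho'\tau_\ep)^{-k_i}$;
\item multiply the core $\Omega'_{ij}$ by $(\rho'\tau_\ep)^{-|k_i-l_j|}$.
\end{itemize}
By \eqref{div}, the modified functions lie in $\cA$ and tend to the original ones as $\rho'\to1$ and $\ep\to0$. All the pieces thus remain in $\cB$ for suitable $\rho'$ and $\ep$, and the network realizes $\Omega$ exactly.
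\end{proof}

\subsection*{B. The diagonal problem}

Let $D_l$ and $D_r$ be diagonal matrices of sizes $r$ and $s$, whose diagonal entries are nonzero polynomials with all zeros in $\cT$. Denote the orders of these entries at $t$ by $a_i(t)$ and $b_j(t)$. Assume that $a_i(t)+b_j(t)\le\nu$ for all $i,j,t$. The difficulty now is that the level required of a row or column depends on $t$.

\begin{prop}\label{diagp}
The set $\cB\cap D_l\cA D_r$ is a $(\nu+1)$--block family.
\end{prop}

\begin{proof}
\emph{The generator.} Let $n=|\cT|$. There are scalars $g_t\in\cA$, vanishing to order $\nu$ on $\cT\setminus\{t\}$, with $g_t(t)=1$ and $\sum_t|g_t|^2\le1$ on $\cD$. To obtain them, divide the polynomials $(\pi/(\la-t))^\nu$ by a Fej\'er--Riesz factor of the sum of their squared moduli, and adjust the phases.

Index the coordinates of $\C^{n+1}$ by $\{0\}\cup\cT$, with standard basis $(\iota_k)$. Define the square matrix $V$ by
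\[
V\iota_0=(1,\dots,1)^T/\sqrt{n+1},\qquad V\iota_t=g_t(\iota_0-\iota_t)/\sqrt2 .
\]
The first column is orthogonal to the others, so $\|V\|_\infty\le1$.

Consider a parameter $\Omega:(f,f')\mapsto(e,e')$. Its signals are $e_k\in\C^r$ and $f'_k\in\C^s$ for $k\in\{0\}\cup\cT$, and $f_t\in\C^r$ and $e'_t\in\C^s$ for $t\in\cT$. Connect it to an input $u\in\C^s$ and an output $y\in\C^r$ by
\begin{equation}\label{gad}
\mat{y\\f}=Ve,\qquad f'=V^T\mat{u\\e'},
\end{equation}
where scalar entries act as multiples of the identity. Put $m_t=\max_jb_j(t)$ and assign levels as follows:
\[
e_0:\ \nu,\qquad (e_t)_i,\ (f_t)_i:\ m_t+a_i(t),\qquad (e'_t)_j,\ (f'_t)_j:\ m_t-b_j(t),\qquad f'_0:\ 0 .
\]
Let $\Omega$ range over the set $\mathcal L$ of Proposition \ref{ladder}. By (F1) and (F2), the maps $H:u\mapsto y$ form a $(\nu+1)$--block family contained in $\cB$.

\emph{Every such $H$ lies in $D_l\cA D_r$.} Fix $t$. Give $y_i$ the level $m_t+a_i(t)$, and $u_j$ the level $m_t-b_j(t)$. Every gain from a level $l$ to a higher level $k$ is then divisible by $(\la-t)^{k-l}$. For $\Omega$ this holds by definition. In \eqref{gad}, the only gains that can raise the level are those from $e_{t'}$ to $y$ and from $u$ to $f'_{t'}$, with $t'\in\cT\setminus\{t\}$, and these contain $g_{t'}$. As before, the property survives sums, products and inversion of units. So $H_{ij}$ vanishes to order $a_i(t)+b_j(t)$ at $t$.

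\emph{Every $H\in\cB\cap D_l\cA D_r$ occurs.} For $0<\rho<1$ put
\[
w_0=\rho c_0,\qquad w_t=\rho g_tc_1,\qquad v=Vw=\mat{v_0\\\hat v}.
\]
Take $\eta$ so small that $\|w\|_\infty<1$. Let $\rho\to1$ and $\eta\to0$ under this restriction. At each point, either $c_1$ is small or $\la$ is close to some $t\in\cT$. Hence $v$ is uniformly close to a real unit vector of the form $x_0V\iota_0+x_1(\iota_0-\iota_t)/\sqrt2$, with $x_0,x_1\ge0$. The zeroth entry of such a vector is at least $(n+1)^{-1/2}$. It follows that
\[
h:=\frac{v_0^2}{1-\hat v^T\hat v}\longrightarrow1\quad\text{uniformly on }\cD .
\]
Fix $\rho$ and $\eta$ so that $h$ is a unit and $H'=H/h^2\in\cB$. Define $\Omega$ by
\[
\xi'=w^Tf',\qquad e'=\hat v\,\xi',\qquad \xi=v_0^2H'\xi'+\hat v^Tf,\qquad e=w\,\xi .
\]
We have $|\xi|^2\le|v_0\xi'|^2+|f|^2$ and $|v_0\xi'|^2+|e'|^2\le|\xi'|^2$. These give $\|\Omega\|_\infty\le\|w\|_\infty<1$.

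The nonzero blocks of $\Omega$ are $w_kv_lI$, $v_kw_lI$ and $v_0^2w_kw_lH'$, where $k$ indexes the output and $l$ the input. Now $w_0\in\pi^\nu\cA$, while $w_t$ and $v_t$ vanish to order $\nu$ on $\cT\setminus\{t\}$. So these blocks lie in $\pi^\nu\cA$ unless $k=l=t\in\cT$. In that case the first two join equal levels, and entry $(i,j)$ of the third is divisible by $\pi^{a_i(t)+b_j(t)}$. Thus $\Omega\in\mathcal L$.

Finally, \eqref{gad} gives $\xi'=v_0u+\hat v^T\hat v\,\xi'$, $f=\hat v\xi$ and $y=v_0\xi$. Hence $v_0\xi'=hu$ and $y=h^2H'u=Hu$.
\end{proof}

\subsection*{C. The boundary interpolation problem}

Keep $D_l$ and $D_r$ as above. Let $E_l,E_r$ be units, let $U_0\in\cB$, and put
\[
L=E_lD_l,\qquad R=D_rE_r,\qquad \cU=\cB\cap(U_0+L\cA R).
\]
For a contraction $S$ on $\C^r\oplus\C^s$ and a strict contraction $U$, define
\[
\Phi(S,U)=S_{12}+S_{11}U(I-S_{21}U)^{-1}S_{22}.
\]
This is the map $y_2\mapsto y_1$ determined by $(y_1,x_2)=S(x_1,y_2)$ and $x_1=Ux_2$. It is jointly continuous, and $\Phi(I,U)=U$.

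For $\re Z\ge0$, put $\Cay Z=I-2(Z+I)^{-1}$. This is a contraction and a Lipschitz function of $Z$. With $x=(x_1,x_2)$, $y=(y_1,y_2)$ and $J=\diag(I_r,-I_s)$,
\begin{equation}\label{graph}
(y_1,x_2)=(\Cay Z)(x_1,y_2)\iff x+y=ZJ(x-y).
\end{equation}
If $M^*JM=J$, this relation is invariant under $(x,y,Z)\mapsto(Mx,My,MZM^*)$.

\begin{lem}\label{Z}
There are $c>0$ and a TFM $Z$, analytic with $\re Z\ge cI$ on $\cD\setminus\cT$, with the following properties.
\begin{itemize}
\item[(i)] The matrix $S=\Cay Z\in\cA$ satisfies $S_{11}\in L\cA$, $S_{22}\in\cA R$ and $S_{12}\in U_0+L\cA R$.
\item[(ii)] For each $U\in\cU$ and $\ep\in(0,c)$ there is $X\in\pi^\nu\cA$ with $\re X>-\ep I$ on $\cD$ and
$\|\Phi(\Cay(Z+X),U)-U\|_\infty<\ep$.
\end{itemize}
\end{lem}

\begin{proof}
\emph{Construction near a point $t\in\cT$.} Let $L_\perp$ consist of the rows $i$ of $E_l^{-1}$ with $a_i(t)>0$. Let $R_\perp$ consist of the columns $j$ of $E_r^{-1}$ with $b_j(t)>0$. By (F3), choose $M_t$ with $M_t^*JM_t=J$ which maps the graph of $0$ onto that of $U_0(t)$. Put
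\[
F=L_\perp\mat{I&-U_0}M_t,\qquad H=M_t^{-1}\mat{U_0\\I}R_\perp .
\]
Then $FH=0$. Moreover, $F(t)=\mat{*&0}$ has full row rank and $H(t)=\left[\begin{smallmatrix}0\\ *\end{smallmatrix}\right]$ has full column rank. Define
\[
P_F=F(t)^*\big(FF(t)^*\big)^{-1}F,\qquad P_H=H\big(H(t)^*H\big)^{-1}H(t)^*,
\]
with the value zero if $F$, respectively $H$, is empty. Both are analytic at $t$. Their values at $t$ are orthogonal projections onto subspaces of $\C^r\oplus0$ and $0\oplus\C^s$. So $\Pi_t=I-P_F(t)-P_H(t)$ is an orthogonal projection of the form $\diag(\Pi',\Pi'')$.

For $\kappa>0$ set
\[
Z_t=(P_F-P_H)J+(\ell_t+\kappa)N_t,\qquad N_t=(I-P_F)\Pi_tJ(I-P_H)J .
\]
Since $FP_F=F$, $P_HH=H$, $FP_H=0$ and $P_FH=0$, we have
\begin{equation}\label{eig}
FZ_tJ=F,\qquad Z_tJH=-H .
\end{equation}
Also $N_t(t)=\Pi_t$ and $(I-\Pi_t)N_t(I-\Pi_t)=O((\la-t)^2)$. Hence $Y_t=Z_t-\ell_t\Pi_t$ is analytic at $t$, and
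\begin{equation}\label{Yt}
Y_t(t)=I-\Pi_t+\kappa\Pi_t+N',\qquad (I-\Pi_t)N'(I-\Pi_t)=0,
\end{equation}
with $N'$ independent of $\kappa$. Fix $\kappa$ so large that $\re Y_t(t)>0$.

\emph{Global construction.} Put $\Lambda=\sum_t\ell_tM_t\Pi_tM_t^*$. Then $M_tZ_tM_t^*-\Lambda$ is analytic at $t$, with real part $M_t(\re Y_t(t))M_t^*>0$ there. Lemma \ref{cut}(ii) gives $Z_*\in\cA$, with $\re Z_*\ge cI$ on $\cD$ for some $c>0$, such that
\[
Z:=\Lambda+Z_*=M_tZ_tM_t^*+O((\la-t)^\nu)\qquad(t\in\cT).
\]
Clearly $\re Z\ge cI$. The matrix $S=\Cay Z$ is rational and bounded on $\Di$, so it lies in $\cA$.

\emph{Property (i).} Let $\tilde S=\Cay(M_tZ_tM_t^*)$. Since $(Z+I)^{-1}$ is analytic at $t$, we have $S-\tilde S=O((\la-t)^\nu)$. Consider the relation \eqref{graph} for $\tilde S$. By the first identity in \eqref{eig}, all its solutions satisfy $L_\perp(y_1-U_0y_2)=0$. By the second, $x=0$, $y=M_tH\xi$ is a solution for every $\xi$. Thus
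\[
L_\perp\tilde S_{11}=0,\qquad L_\perp(\tilde S_{12}-U_0)=0,\qquad(\tilde S_{12}-U_0)R_\perp=0,\qquad\tilde S_{22}R_\perp=0 .
\]
For $S$, these four matrices vanish to order $\nu$ at $t$. So $L^{-1}S_{11}$, $S_{22}R^{-1}$ and $L^{-1}(S_{12}-U_0)R^{-1}$ have no pole at any $t\in\cT$, and they lie in $\cA$.

\emph{Property (ii).} By Lemma \ref{cut}(ii), choose $P\in\cA$ with $\re P>0$ on $\cD$ and $P(t)=M_tM_t^*$ for all $t\in\cT$. For $h\ge0$ put $S_h=\Cay(Z+hP)\in\cA$. This is continuous in $(\la,h)$, and $\|S_h-I\|_\infty\to0$ as $h\to\infty$. We claim that
\begin{equation}\label{fix}
\Phi(S_h(t),U(t))=U(t)\qquad(t\in\cT,\ h\ge0).
\end{equation}
Let $U'$ be the strict contraction whose graph is mapped by $M_t$ onto that of $U(t)$. Both $L_\perp(U-U_0)$ and $(U-U_0)R_\perp$ vanish at $t$. So the graph of $U'$ lies in $\ker F(t)$ and contains the range of $H(t)$. This means that $U'=\Pi'U'\Pi''$. On the other hand, \eqref{Yt} shows that, as $\la\to t$ in $\Di$,
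\[
\Cay\big(M_t^{-1}(Z+hP)M_t^{-*}\big)\longrightarrow S':=\Pi_t+\frac h{h+2}(I-\Pi_t).
\]
We have $\Phi(S',U')=S'_{11}U'S'_{22}=U'$. The invariance of \eqref{graph} and passage to the limit give \eqref{fix}.

Now fix $h$ with $\|\Phi(S_h,U)-U\|_\infty<\ep/2$. Take $X=h\psi P$, where $\psi$ is an $\eta$--cutoff, and let $\eta\to0$. Then $\re X\ge-h\eta\|P\|_\infty I$. Where $\dist(\la,\cT)\ge\eta$, we have $\Cay(Z+X)=S_h+o(1)$. Where $|\la-t|<\eta$, we have $U=U(t)+o(1)$ and $\Cay(Z+X)=S_{h'}(t)+o(1)$ for some $h'\in[0,h]$. These errors are uniform, so \eqref{fix} yields (ii).
\end{proof}

\begin{prop}\label{interp}
The set $\cU$ is a $(\nu+1)$--block family.
\end{prop}

\begin{proof}
\emph{The generator.} After scaling, we may assume that $\|E_l\|_\infty\le1$ and $\|E_r\|_\infty\le1$. Take $Z$, $S$, $c$ from Lemma \ref{Z}, and put $\delta=\sqrt{c/2}$. Write $p=(x_1,y_2)$, $o=(y_1,x_2)$ and $\zeta=(\zeta_1,\zeta_2)=p-o$. Define $\Psi\in\cA$, mapping $(y_2;\,x_1,e,e')$ to $(y_1;\,x_2,f,f')$, by
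\begin{equation}\label{Psi}
u=\delta\big(e'+(E_le,0)\big),\qquad o=u+S(p-u),\qquad f=\delta E_r\zeta_2,\qquad f'=e'+\delta\zeta .
\end{equation}
Outside $\cT$ we have $p+o=Z\zeta+2u$, and so $|p|^2-|o|^2\ge c|\zeta|^2+2\re u^*\zeta$. Therefore
\begin{align*}
&|p|^2+|e|^2+|e'|^2-|o|^2-|f|^2-|f'|^2\\
&\qquad\ge(c-\delta^2)|\zeta|^2+|e|^2-2\delta|e||\zeta_1|-\delta^2|\zeta_2|^2\ \ge\ (c-2\delta^2)|\zeta|^2=0 .
\end{align*}
Thus $\|\Psi\|_\infty\le1$. Taking $x_1=0$ and $u=0$ gives $(1+c)|y_1|^2\le|y_2|^2$, so $\|\Psi_{11}\|_\infty<1$.

Let $d_l$ and $d_r$ be the least common multiples of the diagonal entries of $D_l$ and $D_r$. Put $\hat D_l=\diag(I,D_l,d_lI)$ and $\hat D_r=\diag(I,D_r,d_rI)$. Let $\Omega:(x_2,f,f')\mapsto(x_1,e,e')$ range over $\cB\cap\hat D_l\cA\hat D_r$. This is a $(\nu+1)$--block family by Proposition \ref{diagp}. By (F1), it suffices to show that its image under $\LFT(\Psi,\cdot)$ is $\cU$.

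\emph{The image lies in $\cU$.} It lies in $\cB$ by (F2). From \eqref{Psi},
\[
\Psi_{11}=S_{12},\qquad\Psi_{12}=\mat{S_{11}&\delta(I-S_{11})E_l&*},\qquad\Psi_{21}=\mat{S_{22}\\\delta E_r(I-S_{22})\\ *}.
\]
Lemma \ref{Z}(i) gives $\Psi_{11}\in U_0+L\cA R$, $\Psi_{12}\hat D_l\in L\cA$ and $\hat D_r\Psi_{21}\in\cA R$. Moreover,
\[
\Omega(I-\Psi_{22}\Omega)^{-1}=\Omega+\Omega(I-\Psi_{22}\Omega)^{-1}\Psi_{22}\Omega\in\hat D_l\cA\hat D_r .
\]
Hence $\LFT(\Psi,\Omega)\in U_0+L\cA R$.

\emph{Every $U\in\cU$ occurs.} Take $X$ from Lemma \ref{Z}(ii), with $\ep<\delta^2$. Then $W=X(X+2\delta^2I)^{-1}$ lies in $\cB\cap\pi^\nu\cA$. For $\Delta\in L\cA R$ put
\[
\Omega_\Delta=\mat{U+\Delta&\delta^{-1}\Delta E_r^{-1}&0\\ \delta^{-1}E_l^{-1}\Delta&\delta^{-2}E_l^{-1}\Delta E_r^{-1}&0\\0&0&W}\in\hat D_l\cA\hat D_r .
\]
The upper $2\times2$ block does not involve $X$. We may therefore choose $\ep$ in advance so that $\Omega_\Delta\in\cB$ whenever $\|\Delta\|_\infty<\ep$.

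Close the loop with $\Omega_\Delta$. Since $\zeta_2=y_2-x_2$, its three rows give
\[
x_1=Ux_2+\Delta y_2,\qquad\delta E_le=\Delta y_2,\qquad2\delta e'=X\zeta .
\]
Hence $p+o-2(\Delta y_2,0)=(Z+X)\zeta$. By \eqref{graph}, this says that
\[
(y_1-\Delta y_2,\ x_2)=\Cay(Z+X)\,(Ux_2,\ y_2).
\]
So $\LFT(\Psi,\Omega_\Delta)=\Phi(\Cay(Z+X),U)+\Delta$. The case $\Delta=0$ shows that $\Phi(\Cay(Z+X),U)\in\cU$. Consequently $\Delta=U-\Phi(\Cay(Z+X),U)$ lies in $L\cA R$. It has norm less than $\ep$, and it gives $\LFT(\Psi,\Omega_\Delta)=U$.
\end{proof}

\subsection*{D. Proof of Theorem \ref{main}}

Now $\nu$ is given by \eqref{nu}, and $\cT=\{t:a(t)+b(t)>0\}$.

Apply the observer--based Youla parametrization \cite[Chapter 12]{zdg} to the realization \eqref{ct}. It is a bijection between the stabilizing controllers and the $m_2\times p_2$ matrices $V\in\cA$. It is a well defined LFT in both directions, and $\G=T_1^\circ+T_2^\circ VT_3^\circ$ with $T_i^\circ\in\cA$.

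For the stabilizing state feedback $F$, the matrix $T_2^\circ$ is the Schur complement of the upper left block in $\mathcal S_{12}\left[\begin{smallmatrix}I&0\\F&I\end{smallmatrix}\right]$. That block is invertible on $\pD$. So $T_2^\circ$ has the same zero orders on $\pD$ as $\mathcal S_{12}$, and the same normal rank $r$ as $\T_{12}$. Dually, $T_3^\circ$ has the zero orders of $\mathcal S_{21}$ on $\pD$, and the normal rank $s$ of $\T_{21}$. By {\bf(H$_0$)}, $r,s\ge1$.

Take the Smith forms of $T_2^\circ$ and $T_3^\circ$ over the principal ideal domain of scalars in $\cA$. Split off the unit circle zeros of the invariant factors, and absorb into $V$ the two units adjacent to it. Finally, translate $V$ so that $V=0$ corresponds to a member of $\cK$. We obtain
\begin{equation}\label{mm}
\G=T_1+T_2YT_3,\qquad Y=D_lV_{11}D_r,\qquad\|T_1\|_\infty<1 .
\end{equation}
Here $V_{11}$ is the leading $r\times s$ block of $V$, and $T_2,T_3$ satisfy the hypotheses of Proposition \ref{reg}. The matrices $D_l,D_r$ are as in Subsection B, and their last diagonal entries have orders $a(t)$ and $b(t)$ at $t$.

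\begin{proof}[Proof of (i)]
\emph{Reduction to an interpolation problem.} Take $\Theta$ from Proposition \ref{reg} and put $\Xi=\Theta^{-1}$. If $Y$ corresponds to $U\in\cB$, then
\[
\mat{U\\I}=\Xi\mat{Y\\I}(\Theta_{21}U+\Theta_{22}).
\]
So $\Xi_{21}Y+\Xi_{22}$ is a unit, and $U=(\Xi_{11}Y+\Xi_{12})(\Xi_{21}Y+\Xi_{22})^{-1}$. The case $Y=0$ shows that $E_r=\Xi_{22}^{-1}$ is a unit and that $U_0=\Xi_{12}E_r\in\cB$. The Schur complement $E_l=\Xi_{11}-U_0\Xi_{21}$ is a unit as well. With $L=E_lD_l$, $R=D_rE_r$ and $\Gamma=R\,\Xi_{21}D_l$, we get
\begin{equation}\label{UV}
U=U_0+LV_{11}(I+\Gamma V_{11})^{-1}R,\qquad\det(I+\Gamma V_{11})=\det(I+E_r\Xi_{21}Y).
\end{equation}
The last determinant is a unit.

Extend $\Gamma$ by zeros to a $p_2\times m_2$ matrix $\tilde\Gamma$. By \eqref{UV}, the map $V\mapsto V'=V(I+\tilde\Gamma V)^{-1}$ sends the parameters of $\cK$ into
\[
\mathcal V=\{V'\in\cA:\ U_0+LV'_{11}R\in\cB\}.
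\]
This map is onto. Given $V'\in\mathcal V$, let $Y$ correspond to $U=U_0+LV'_{11}R$. Then \eqref{UV} holds for the TFM $V_{11}=D_l^{-1}YD_r^{-1}$. Hence $I-\Gamma V'_{11}=(I+\Gamma V_{11})^{-1}$, and this element of $\cA$ is a unit. So $V=V'(I-\tilde\Gamma V')^{-1}$ lies in $\cA$, and its leading block is $V_{11}$. By (F1), it remains to show that $\mathcal V$ is a $(\nu+1)$--block family.

\emph{The unconstrained entries of $V'$.} Put $k=(m_2-r)+(p_2-s)$, $\hat L=\diag(L,I_k)$, $\hat R=\diag(R,I_k)$ and $\hat U_0=\diag(U_0,0_k)$. The set
\[
\hat{\cU}=\cB\cap(\hat U_0+\hat L\cA\hat R)
\]
is a $(\nu+1)$--block family. This is Proposition \ref{interp} if $\nu\ge1$, and $\hat{\cU}=\cB$ if $\nu=0$. For $\hat U\in\hat{\cU}$, let $H=(I-\hat U_{22})^{-1}$ and define $V''$ by
\[
\hat U_0+\hat LV''\hat R=\hat U\big(I-\diag(0,I_k)\hat U\big)^{-1}=\mat{U&\hat U_{12}H\\H\hat U_{21}&H-I},\qquad U=\hat U_{11}+\hat U_{12}H\hat U_{21}.
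\]
Then $V''\in\cA$. Also $U\in\cB$, because $\hat U$ maps $(\xi,H\hat U_{21}\xi)$ to $(U\xi,H\hat U_{21}\xi)$. Form $V'$ from the first $m_2$ rows of $V''$, keeping the first $s$ and the last $p_2-s$ columns. This defines an LFT from $\hat{\cU}$ into $\mathcal V$.

To see that it is onto, extend a given $V'\in\mathcal V$ to $V''$. Put a large constant $\kappa$ on the diagonal of the lower right $k\times k$ block, which does not meet the entries of $V'$, and put zeros elsewhere. Then $H=\kappa I+O(1)$ is a unit, and solving for $\hat U$ gives an element of $\hat U_0+\hat L\cA\hat R$. Uniformly on $\cD$,
\[
\hat U=\mat{U+O(\kappa^{-1})&O(\kappa^{-1})\\O(\kappa^{-1})&(1-\kappa^{-1})I+O(\kappa^{-2})},\qquad
I-\hat U^*\hat U=\mat{I-U^*U+O(\kappa^{-1})&O(\kappa^{-1})\\O(\kappa^{-1})&2\kappa^{-1}I+O(\kappa^{-2})}.
\]
The last matrix is positive definite for large $\kappa$. So $\hat U\in\hat{\cU}$, and (F1) completes the proof.
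\end{proof}

\begin{proof}[Proof of (ii)]
Suppose that $\cK$ is an $N$--block family with $1\le N\le\nu$. Fix $t$ with $a(t)+b(t)=\nu$. By (F1), the entries $Y_{rs}$ in \eqref{mm} form a scalar $N$--block family $\mathcal F$. Let $\bC$ be its generator.

The rank conditions on $T_2$ and $T_3$ show that all members of $\mathcal F$ are bounded by one constant $M$. They all vanish to order $\nu$ at $t$. Since $\|T_1\|_\infty<1$, there is $\eta_0>0$ such that $2\eta_0\tau_\ep^\nu\in\mathcal F$ for every $\ep>0$.

Let $\cQ$ be the open convex set of \emph{constant} parameters $q=\diag(q_1,\dots,q_N)$ with $\|q_i\|<1$. Put $f(\la,q)=\LFT(\bC(\la),q)$. At any given point of $\Di$, the function $2\eta_0\tau_\ep^\nu$ has modulus greater than $\eta_0$ if $\ep$ is small. Evaluate a parameter that produces this function at such a point on the radius to $t$, avoiding the finitely many points where the LFT formula is singular. This gives sequences with
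\begin{equation}\label{big}
\la_j=r_jt,\quad r_j\uparrow1,\qquad q^j\in\cQ,\qquad|f(\la_j,q^j)|>\eta_0,
\end{equation}
where no $\la_j$ is a pole of $\bC$. We shall contradict \eqref{big}.

\emph{Step 1: the denominator.} We have
\[
f=\det\mat{I-\bC_{22}q&\bC_{21}\\-\bC_{12}q&\bC_{11}}\Big/\det(I-\bC_{22}q).
\]
Clear the denominators in $\la$ and cancel common factors. This gives $f=g/h$, with $g$ and $h$ coprime polynomials in $\la$ and the entries of the $q_i$. For $q\in\cQ$ we have $h(\cdot,q)\not\equiv0$ and $f(\cdot,q)\in\mathcal F$. Hence $|g|\le M|h|$ on $\cD\times\cQ$, and $(\la-t)^\nu$ divides $g$. Along a line through a point of $\cQ$ with direction of rank one, both determinants are affine. So their factors $g$ and $h$ are affine too.

The polynomial $h$ has no zero in the open set $\Di\times\cQ$. Otherwise $g$ would vanish on an open piece of an irreducible component of $\{h=0\}$, contradicting coprimeness. Also $h(t,\cdot)\not\equiv0$, since $\la-t$ divides $g$. Hurwitz's theorem now gives $h(t,0)\ne0$.

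\emph{Step 2: blocks of rank one.} We may assume in \eqref{big} that all blocks of $q^j$ have rank at most one. To see this, fix $\la=\la_j$ and suppose that it already holds for the blocks before the $i$th. The parameters with this rank property form an irreducible variety containing $0$. By a small perturbation within it, make $I-\bC_{22}q$ invertible both for $q$ and for $q$ with $q_i$ replaced by zero. As a function of $q_i$ alone,
\[
f=f_0+v^*q_i(I-A'q_i)^{-1}w
\]
for some matrix $A'$ and vectors $v,w$, and $I-A'q_i$ is invertible.

If $w=0$, replace $q_i$ by $0$. Otherwise let $x=(I-A'q_i)^{-1}w$, and choose $y$ near $x/|x|^2$ with $y^*x=1$ and $y^*w\ne0$. Then $q_i'=q_ixy^*$ is a strict contraction of rank at most one. It satisfies $\det(I-A'q_i')=y^*w\ne0$ and $(I-A'q_i')x=w$. So it gives the same value of $f$.

\emph{Step 3: adding one block at a time.} For $0\le i\le N$, evaluate $g$ and $h$ at $\diag(q_1^j,\dots,q_i^j,0,\dots,0)$. Call the resulting polynomials in $\la$ $g_i^j$ and $h_i^j$. Fix $\la\in\Di$ and $i\ge1$, and multiply the $i$th block by $\xi\in\cD$. By Step 1, $f$ then has the form
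\[
\frac{g_{i-1}^j}{h_{i-1}^j}+\frac{\mu\xi}{1-\gamma\xi},\qquad|\gamma|<1,\qquad1-\gamma=\frac{h_i^j}{h_{i-1}^j}.
\]
Its values fill a disk of radius $|\mu|/(1-|\gamma|^2)$, which is at most $M$. Since $1-|\gamma|^2\le2\re(1-\gamma)$, the value $\xi=1$ gives
\begin{equation}\label{key}
\left|\frac{g_i^j}{h_i^j}-\frac{g_{i-1}^j}{h_{i-1}^j}\right|\le2M\,\frac{\re(h_i^j/h_{i-1}^j)}{|h_i^j/h_{i-1}^j|}\qquad\text{on }\Di .
\end{equation}

Scale each pair $(g_i^j,h_i^j)$ by a positive number so that $\|h_i^j\|_\infty=1$. This does not affect \eqref{key}. The degrees are bounded and $\|g_i^j\|_\infty\le M$. So, along a subsequence, $g_i^j\to g_i$ and $h_i^j\to h_i\not\equiv0$ for every $i$. Each $g_i$ is divisible by $(\la-t)^\nu$, and $h_0(t)\ne0$. The limits satisfy \eqref{key} on $\cD$, except at finitely many points.

In particular, $\rho_i=h_i/h_{i-1}$ has nonnegative real part on $\Di$. It therefore has at most a simple zero at $t$. Consequently $\ord_th_i\le i$, and $k:=\ord_th_N\le N\le\nu$.

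\emph{Step 4: $g_N/h_N$ vanishes at $t$.} This is clear if $k<\nu$. If $k=\nu$, then $N=\nu$, $\ord_th_{N-1}=\nu-1$, and $\rho_N$ has a simple zero at $t$. On the circle, $\re\rho_N$ is smooth near $t$, nonnegative, and zero at $t$. So it is $O(|\la-t|^2)$ there. The right side of \eqref{key}, for the limits and $i=N$, thus tends to zero as $\la\to t$ along the circle. Hence $g_N/h_N$ and $g_{N-1}/h_{N-1}$ have the same value at $t$. The latter value is zero, because $\ord_th_{N-1}<\nu$.

\emph{Step 5: the contradiction.} For large $j$, exactly $k$ zeros $\mu_1^j,\dots,\mu_k^j$ of $h_N^j$ lie near $t$, and they tend to $t$. Write
\[
h_N^j=\tilde h^j\prod_{l=1}^k(\la-\mu_l^j),\qquad g_N^j=(\la-t)^k\,\tilde g^j .
\]
The polynomials $\tilde h^j$ and $\tilde g^j$ converge. The limit of $\tilde h^j$ is nonzero at $t$, and the limit of $\tilde g^j$ is zero at $t$ by Step 4. By Step 1, $|\mu_l^j|\ge1$, so $|\la_j-\mu_l^j|\ge1-r_j=|\la_j-t|$. Therefore
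\[
|f(\la_j,q^j)|\le|\tilde g^j(\la_j)|/|\tilde h^j(\la_j)|\longrightarrow0,
\]
which contradicts \eqref{big}.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{dgkf} J. C. Doyle, K. Glover, P. P. Khargonekar and B. A. Francis, ``State--space solutions to standard $\mathcal H_2$ and $\hf$ control problems,'' \emph{IEEE Trans. Automat. Control}, vol. 34, 1989.
\bibitem{ggld} M. Green, K. Glover, D. Limebeer and J. Doyle, ``A $J$--spectral factorization approach to $\hf$ control,'' \emph{SIAM J. Control Optim.}, vol. 28, pp. 1350--1371, 1990.
\bibitem{kimura} H. Kimura, \emph{Chain--Scattering Approach to $H^\infty$ Control}. Birkh\"auser, 1997.
\bibitem{tos} S. F. Tudor, C. Oar\u a and \c S. Sab\u au, ``$\hf$ control problem for general discrete--time systems,'' arXiv:1403.6225, 2014.
\bibitem{to} S. F. Tudor and C. Oar\u a, ``$\hf$ control problem for discrete--time algebraic dynamical systems,'' \emph{SIAM J. Control Optim.}, vol. 53, 2015.
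\bibitem{poppe} L. Poppe, ``$\hf$--control of discrete--time descriptor systems,'' Preprint 07--2015, Institute of Mathematics, TU Berlin, 2015.
\bibitem{scherer} C. Scherer, ``$\hf$--optimization without assumptions on finite or infinite zeros,'' \emph{SIAM J. Control Optim.}, vol. 30, 1992.
\bibitem{ga} P. Gahinet and P. Apkarian, ``A linear matrix inequality approach to $\hf$ control,'' \emph{Int. J. Robust Nonlinear Control}, vol. 4, pp. 421--448, 1994.
\bibitem{is} T. Iwasaki and R. E. Skelton, ``All controllers for the general $\hf$ control problem: LMI existence conditions and state space formulas,'' \emph{Automatica}, vol. 30, 1994.
\bibitem{stef} J. D. Stefanovski, ``Transformation of optimal control problems of descriptor systems into problems with state--space systems,'' \emph{Kybernetika}, vol. 48, no. 6, 2012.
\bibitem{hsk} S. Hara, T. Sugie and R. Kondo, ``$\hf$ control problem with $j\omega$--axis zeros,'' \emph{Automatica}, vol. 28, 1992.
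\bibitem{xam} X. Xin, B. D. O. Anderson and T. Mita, ``Complete solution of the 4--block $\hf$ control problem with infinite and finite $j\omega$--axis zeros,'' \emph{Int. J. Robust Nonlinear Control}, vol. 10, 2000.
\bibitem{bk} V. Bolotnikov and A. Kheifets, ``The higher order Carath\'eodory--Julia theorem and related boundary interpolation problems,'' arXiv:math/0701106, 2007.
\bibitem{av} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice--Hall, 1973.
\bibitem{gamelin} T. W. Gamelin, \emph{Uniform Algebras}. Prentice--Hall, 1969.
\bibitem{zdg} K. Zhou, J. C. Doyle and K. Glover, \emph{Robust and Optimal Control}. Prentice--Hall, 1996.
\end{thebibliography}

\end{document}
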